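# Explaining Rule-Based Classifiers: A Dichotomy for Decision Lists, and None for Decision Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ignatiev and Marques-Silva showed that an abductive explanation (AXp) of a decision list (DL) or a decision set (DS) cannot be found in polynomial time unless P = NP. This paper determines exactly which rules cause this hardness for DLs. For every finite language of antecedents over every finite domain, finding an AXp of a DL is either polynomial or NP-hard, and a decidable criterion says which. In contrast, the paper proves that DSs admit no such dichotomy unless P = NP. Every problem in NP is polynomial-time equivalent to finding AXps of the DSs over some fixed finite language.

## 1 Introduction

Decision lists (DLs) and decision sets (DSs) classify an instance by means of if-then rules. The rule that fires need not be a concise reason for the prediction. An abductive explanation (AXp), or PI-explanation, is a subset-minimal set of features whose values guarantee the prediction [10,15]. AXps of decision trees can be found in polynomial time [11]. Ignatiev and Marques-Silva [9, Propositions 3 and 4] showed that this is impossible for DLs and for DSs unless P = NP.

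Later work extended these results to other explanation queries [1] and to parameterized settings, including terms of constant size [13]. Classifications by constraint language have been obtained for other models. Cooper and Marques-Silva [5] derive one for score-based classifiers from the dichotomy for cost functions. Carbonnel et al. [3] give one for multivariate decision trees over Boolean languages, and extend it to splits of ordered domains. These are the closest earlier results, and this paper adopts their language-based point of view. To our knowledge, no corresponding classification was known for DLs or DSs.

The first result of the paper turns the hardness theorem of [9] into an exact characterization. Fix any finite set of relations that may serve as antecedents, over any finite domain. Finding an AXp of a DL is then polynomial-time equivalent to constraint satisfaction for the complemented relations together with constants (Proposition 1). No closure property of the language is assumed. The theorem of Bulatov and Zhuk [2,16] therefore gives a dichotomy. For conjunctive rules the paper also gives elementary criteria, one of which covers the unbounded conjunctions of feature literals used in [9].

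The second result shows that this dichotomy depends on having rules of both classes. For DSs, finite rule languages realize every problem in NP up to polynomial-time equivalence (Proposition 4). For example, one language is exactly as hard to explain as integer factoring, and another exactly as hard as graph isomorphism. The proof simulates a logic which Feder and Vardi [7] showed to be as rich as NP. It exploits the freedom to return *any* AXp: a DS that does not faithfully encode an input of the target problem has an AXp that is easy to find.

Section 2 gives the definitions and the results we cite. Section 3 treats DLs, Section 4 treats DSs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Constraint Satisfaction

Two problems are *equivalent* if each can be solved in polynomial time with an oracle for the other. NP-hardness refers to the same kind of reduction. An oracle for a search problem may return any valid answer. We write $[k]=\{1,\dots,k\}$, and $t[i\leftarrow a]$ for the tuple $t$ with entry $i$ replaced by $a$.

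A *language* is a finite set of relations over a finite domain $D$. The problem $\mathrm{CSP}(\Delta)$ asks whether a conjunction of constraints over the language $\Delta$ is satisfiable. An operation on $D$ *preserves* a relation if applying it coordinatewise to tuples of the relation yields a tuple of the relation. A *weak near-unanimity* (WNU) operation has arity at least 2 and satisfies $f(x,\dots,x)=x$ and $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$.

**Fact 1 (Bulatov [2], Zhuk [16]).** Let $\Delta$ contain all unary singleton relations. If some WNU operation preserves every relation of $\Delta$, then $\mathrm{CSP}(\Delta)$ is in P. Otherwise it is NP-complete.

This condition is decidable, since it is equivalent to the existence of a preserving operation of arity 4 that satisfies a fixed identity [8].

**Fact 2 (Feder and Vardi [7, Theorem 2]).** Every problem in NP is equivalent to a problem in monadic SNP without inequality. Such a problem asks whether a finite relational structure satisfies a fixed sentence
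$$\Phi=\exists S_1\cdots\exists S_p\,\forall z_1\cdots\forall z_k\,\psi,$$
where the $S_i$ are unary, and $\psi$ is quantifier-free and uses neither $=$ nor $\ne$.

We use such sentences in the following form. Assume that $k$ is at least the largest arity in the signature. A *type* assigns a truth value to every atom $P(z_{j_1},\dots,z_{j_r})$, with $P$ in the signature and $j_1,\dots,j_r\in[k]$. Each $k$-tuple $\bar u$ of a structure has a type $\mathrm{tp}(\bar u)$.

Let $C$ be the set of subsets of $\{S_1,\dots,S_p\}$, called *colours*. The formula $\psi$ determines a set $\mathrm{Allow}(\lambda)\subseteq C^k$ for each type $\lambda$. A structure satisfies $\Phi$ iff its elements can be coloured so that the colours of every $k$-tuple $\bar u$ lie in $\mathrm{Allow}(\mathrm{tp}(\bar u))$.

### 2.2 Decision Lists, Decision Sets, and Explanations

**Rules.** Features take values in $D$. A *$\Gamma$-rule* has the form "IF $R(x_{i_1},\dots,x_{i_r})$ THEN $c$", where $R$ belongs to the language $\Gamma$ and $c$ is a class. Features may repeat within an antecedent. There are at least two classes, $\oplus$ and $\ominus$.

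A *$\Gamma$-DL* is a sequence of $\Gamma$-rules followed by a default rule. It predicts the class of the first rule whose antecedent is true. A *$\Gamma$-DS* is a set of $\Gamma$-rules that all predict $\oplus$, with default $\ominus$. This is the form of DS used in [13] and in the hardness proof of [9].

**Explanations.** Let $\mathbf v$ be an instance. A set $X$ of features is *sufficient* if every point that agrees with $\mathbf v$ on $X$ receives the same prediction as $\mathbf v$. An *AXp* is a subset-minimal sufficient set. The problems of finding one AXp, given the model and $\mathbf v$, are denoted by $\mathrm{DLAXP}(\Gamma)$ and $\mathrm{DSAXP}(\Gamma)$.

Supersets of sufficient sets are sufficient. So if we know a sufficient set and can test its proper subsets, we obtain an AXp by trying to remove each feature in turn. We call this the *deletion algorithm*.

## 3 Explaining Decision Lists

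The hardness argument sketched in [9] goes through the problem of testing sufficiency. For a restricted family of models, however, finding an AXp can be easier than this test.

**Example 1.** Let $D=\mathbb Z_4$ and $\Gamma=\{R\}$, where $R(x,y)$ means $x-y=2$. Extending a partial assignment so that a given set of antecedents is false is the retraction problem for the reflexive 4-cycle, which is NP-complete [6]. Hence testing sufficiency for $\Gamma$-DSs is coNP-hard. Yet the two features of any rule that fires form an AXp, because no rule fires on a constant point. ∎

The difficulty is that an AXp may omit the features that a reduction wants to use as constants. This section shows that in a DL the order of the rules can prevent this.

### 3.1 A Dichotomy for Rule Languages

Let $\Gamma^*$ consist of the complements of the relations in $\Gamma$, together with all unary singletons. An instance of $\mathrm{CSP}(\Gamma^*)$ thus consists of antecedents that must be false and *pins* $x=a$ that must hold.

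**Proposition 1.** For every language $\Gamma$, the problems $\mathrm{DLAXP}(\Gamma)$ and $\mathrm{CSP}(\Gamma^*)$ are equivalent. Consequently, $\mathrm{DLAXP}(\Gamma)$ is solvable in polynomial time if some WNU operation preserves the complements of all relations in $\Gamma$, and is NP-hard otherwise.

*Proof.* A set $X$ is insufficient iff, at some point agreeing with $\mathbf v$ on $X$, a rule of another class is the first to fire. Enumerate these rules, including the default if appropriate. For each, enumerate the constantly many assignments to its features that satisfy its antecedent. It remains to falsify all earlier antecedents, which is an instance of $\mathrm{CSP}(\Gamma^*)$. The deletion algorithm now gives one reduction.

For the converse, assume that some $R_0\in\Gamma$ is neither empty nor full, as otherwise $\mathrm{CSP}(\Gamma^*)$ is trivial. Let $I$ be an instance of $\mathrm{CSP}(\Gamma^*)$. Reject it if a variable is pinned to two values. After merging and adding variables, there is exactly one variable $y_a$ pinned to each $a\in D$.

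Call $a$ *forcible* if there are $R\in\Gamma$, a tuple $t\notin R$ with $t_i=a$, and a value $a'$ with $t[i\leftarrow a']\in R$. A value $b$ that is not forcible satisfies
$$t\in R\ \Longrightarrow\ t[i\leftarrow b]\in R\qquad\text{for all }R\in\Gamma,\ t,\ i.\tag{1}$$
Any two such values are therefore interchangeable in every relation. If they exist, merge their variables into one variable $y$, pinned to one such value $b$.

The DL begins with one *leading rule* for each forcible $a$. This rule predicts $\ominus$. Its antecedent is the relation $R$ above, with $y_a$ at position $i$ and fresh features elsewhere, and $\mathbf v$ equals $t$ on its features. Let $G$ be the set of features of the leading rules.

No leading rule fires on $\mathbf v$, and the rest of the DL will predict $\oplus$ for $\mathbf v$. So every sufficient set $X$ has the following property:

(∗) $X$ contains $y_a$ for every forcible $a$, and no leading rule fires at a point that agrees with $\mathbf v$ on $X\cap G$.

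Features not otherwise specified receive arbitrary values in $\mathbf v$.

*Case 1: only forcible values are pinned.* Append the following:

1. the antecedents of $I$, each predicting $\oplus$;
2. the rule IF $R_0(\bar w)$ THEN $\oplus$, on fresh features $\bar w$, chosen true at $\mathbf v$;
3. the default $\ominus$.

Suppose $I$ has a solution. Combining it with $\mathbf v$ on $G$ and a tuple outside $R_0$ on $\bar w$ gives the prediction $\ominus$. So no AXp is contained in $G$.

Suppose $I$ has no solution, and let $X$ be an AXp. By (∗), a point agreeing with $\mathbf v$ on $X\cap G$ passes the leading rules and satisfies the pins. It thus makes an antecedent of $I$ true and receives $\oplus$. By minimality, $X\subseteq G$. Hence any AXp decides $I$.

*Case 2: the pin $y=b$ is present.* Call $(R,i)$ *critical* if $R$ depends on position $i$ and some tuple outside $R$ has $b$ at position $i$.

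Suppose no pair is critical. Then each occurrence of $y$ in $I$ either makes its antecedent true or is at a position on which the relation does not depend. So either $I$ is unsatisfiable, or the pin can be dropped and Case 1 applies.

Now let $(R,i)$ be critical, and write position $i$ first. By (1), there are $\bar p$ and $a$ with $(b,\bar p)\in R$ and $(a,\bar p)\notin R$. There is also $\bar q$ with $(b,\bar q)\notin R$. Take fresh features $y',\bar w$, and let $\mathbf v$ set $y=y'=b$ and $\bar w=\bar p$. Append the following to the leading rules:

1. IF $R(y,\bar w)$ THEN $\oplus$;
2. IF $R(y',\bar w)$ THEN $\ominus$;
3. the antecedents of $I$, each predicting $\oplus$;
4. the default $\ominus$.

The prediction for $\mathbf v$ is $\oplus$. Changing only $y$ to $a$ gives $\ominus$, so every AXp contains $y$. Moreover, when $y=b$, the antecedent in item 2 implies the one in item 1, by (1).

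If $I$ has no solution, the argument of Case 1 therefore shows that every AXp is contained in $G\cup\{y\}$. If $I$ has a solution, combine it with $\mathbf v$ on $G$, with $y'=b$ and with $\bar w=\bar q$. The prediction is $\ominus$, so no AXp is contained in $G\cup\{y\}$.

The dichotomy follows from Fact 1. ∎

**Example 2.** For Boolean features, Proposition 1 and Schaefer's theorem [14] give four tractable cases. The negated antecedents must be all Horn, all dual Horn, all definable in 2-CNF, or all affine. Every other Boolean language is NP-hard. In particular, terms of three literals are hard, which recovers Proposition 3 of [9]. ∎

### 3.2 Conjunctive Rules

For conjunctions, the boundary can be described without algebra. We use an encoding of the kind known from the study of signed formulas [4].

**Lemma 1.** Let a nonempty set $B\subseteq D$ be covered by a family of sets, none of which contains $B$. From a 3-CNF $\phi$ one can construct, in polynomial time, conjunctions of at most three literals $x\in S$, with $S$ in the family, such that $\phi$ is satisfiable iff some assignment with values in $B$ falsifies all the conjunctions.

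*Proof.* Take a minimal subcover $S_1,\dots,S_m$, so $m\ge2$. For each variable $x$ and each $l\ge3$, include the literal $x\in S_l$ by itself. For each clause, include the conjunction of $x\in S_1$ for its positive literals and $x\in S_2$ for its negative literals.

Given a model of $\phi$, represent false by a value of $B$ covered only by $S_1$, and true by one covered only by $S_2$. Conversely, an assignment in $B$ that falsifies all the conjunctions has its values in $S_1\cup S_2$. Declaring $x$ true iff $x\notin S_1$ then satisfies $\phi$. ∎

Let $\Gamma^{(w)}$ be the language of conjunctions of at most $w$ antecedents over $\Gamma$. Call a value $e$ *neutral* if $t\notin R$ implies $t[i\leftarrow e]\notin R$, for all $R\in\Gamma$, $t$ and $i$.

**Proposition 2.** For fixed $w\ge3$, $\mathrm{DLAXP}(\Gamma^{(w)})$ is solvable in polynomial time if $\Gamma$ has a neutral value, and is NP-hard otherwise.

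*Proof.* We apply Proposition 1. Moving all unpinned variables to a neutral value keeps false antecedents false. So the CSP is decided by checking one assignment.

If no value is neutral, then $D$ is covered by its proper subsets of the form $\{a:t[i\leftarrow a]\in R\}$. Membership in such a set is expressed by $R$ with pinned variables. Lemma 1 with $B=D$ shows that the CSP is NP-hard. ∎

Finally, let $\mathcal L$ be a family of subsets of $D$. Allow as antecedents all conjunctions, of any length, of literals $x\in S$ with $S\in\mathcal L$. A value $a\in B$ is *generic for $B$* if every $S\in\mathcal L$ that contains $a$ contains all of $B$.

**Proposition 3.** AXps of these DLs can be found in polynomial time if $D$ and every nonempty intersection of members of $\mathcal L$ have a generic value. Otherwise the problem is NP-hard.

*Proof.* Suppose generic values exist, and a rule is the first to fire at some point agreeing with $\mathbf v$ on $X$. Move each feature outside $X$ to a generic value for the set of values that this rule permits for it. The antecedent remains true, and no false literal becomes true. So sufficiency can be tested with one candidate point per rule.

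If some such set $B$ has no generic value, Lemma 1 applies to $B$. Let its conjunctions predict $\oplus$. Append a rule that predicts $\ominus$ when all features lie in $B$, followed by the default $\oplus$. We may assume that $\phi$ has a clause on distinct variables, so some point receives $\oplus$. Then $\phi$ is unsatisfiable iff the DL is constant, that is, iff the returned AXp is empty. ∎

## 4 Explaining Decision Sets

Example 1 shows that the criterion of Proposition 1 fails for DSs. The next result shows that no other criterion can separate all languages into polynomial and NP-hard ones.

**Proposition 4.** For every problem $L\in\mathrm{NP}$ there is a language $\Gamma$ such that $\mathrm{DSAXP}(\Gamma)$ is equivalent to $L$.

Ladner [12] proved that if $\mathrm P\ne\mathrm{NP}$, then NP contains a problem that is neither in P nor NP-hard. This gives the following.

**Corollary 1.** If $\mathrm P\ne\mathrm{NP}$, then for some language $\Gamma$ the problem $\mathrm{DSAXP}(\Gamma)$ is neither solvable in polynomial time nor NP-hard.

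The rest of this section proves Proposition 4. By Fact 2, we may replace $L$ by a sentence $\Phi$, given by $k$, $C$ and $\mathrm{Allow}$.

**Conflicts.** The default prediction of a DS is easy to explain, since one can test each rule separately. So assume that some rule fires on $\mathbf v$. Call the negated antecedents *constraints* and the features *variables*. A set of variables *extends* if some solution of all the constraints agrees with $\mathbf v$ on it. Otherwise it is a *conflict*. The AXps are exactly the minimal conflicts.

**Outline.** Each constraint will state the type of a $k$-tuple of elements. Arbitrary collections of such statements can encode NP-hard colouring problems. Our language ensures that a missing statement, or a contradictory pair of statements, yields a minimal conflict that is easy to find. In the remaining case the statements describe a structure, and deciding $\Phi$ on it is both necessary and sufficient.

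### 4.1 The Rule Language

We define one relation $Q_\lambda$ for each type $\lambda$. The language $\Gamma$ consists of their complements. A constraint that uses $Q_\lambda$ has *label* $\lambda$.

**Coordinates.** Let $\Sigma=\{\square\}\cup(C\times2^{[k]})$. The symbol $\square$ is the *blank*. Every other symbol has a colour and a set of *marks*. Note that $|\Sigma|\ge3$. Below, $\sigma=(\sigma_0,\dots,\sigma_k)$ ranges over $\Sigma^{k+1}$ and $t$ over $\{0,\dots,k\}$. Each $Q_\lambda$ has the following coordinates:

- a *key*;
- *control* coordinates, namely a *carrier* $g$ and *switches* $n_\sigma$, $d_{t\sigma}$, $e_{t\sigma}$;
- *data* coordinates, namely a $k\times k$ *matrix* $(\pi_{ij})$ and one further entry, called *column 0*.

**Conditions.** We use three kinds of conditions on the data of a constraint with label $\lambda$.

- $\mathrm{Miss}(\sigma,j)$ says that $\sigma_j$ does not occur in column $j$.
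- $\mathrm{Diag}(\sigma)$ says that $(\pi_{11},\dots,\pi_{kk})\ne(\sigma_1,\dots,\sigma_k)$.
- $\mathrm{Col}(\beta,\theta)$ has as parameters a type $\theta$ and permutations $\beta_1,\dots,\beta_k$ of $\Sigma$ that fix $\square$. It first requires that in each row $i$ the symbol $\beta_j(\pi_{ij})$ be independent of $j$. This symbol is the *state* of the row. If no state is blank, it further requires that the colours of the rows lie in $\mathrm{Allow}(\lambda)$, and that
$$\lambda\big(P(z_{i_1},\dots,z_{i_r})\big)=\theta\big(P(z_{j_1},\dots,z_{j_r})\big)\tag{2}$$
whenever row $i_l$ has mark $j_l$ for every $l\in[r]$.

We say that $\beta$ *fits* $\sigma$ if $\beta_j(\sigma_j)$ is nonblank and has mark $j$, for every $j\in[k]$.

**Modes.** A *mode* $M$ consists of a set $F(M)$ of control coordinates and a condition. It is either *loud* or *quiet*. There is one mode for each choice permitted by the following table.

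| Kind | $F(M)$ | Condition | Volume |
|---|---|---|---|
| 1 | $\{n_\sigma\}$ | $\mathrm{Miss}(\sigma,j)$ with $0\le j\le k$, or $\mathrm{Col}(\beta,\theta)$ with $\beta$ fitting $\sigma$ | loud |
| 2 | $\{d_{t\sigma}\}$ | $\mathrm{Diag}(\sigma)$, or any $\mathrm{Col}(\beta,\theta)$ | quiet |
| 3 | $\{d_{t\sigma},e_{t\sigma}\}$ | $\mathrm{Miss}(\sigma,j)$ with $1\le j\le k$ | loud |
| 4 | $\{g\}$ or $\{e_{t\sigma}\}$ | none | loud |
| 5 | any pair not of kind 3 | any $\mathrm{Col}(\beta,\theta)$, together with $\mathrm{Miss}(\sigma,0)$ for each $n_\sigma\in F(M)$ | loud |
| idle | $\emptyset$ | none | quiet |

A loud mode $M$ has one *control tuple*, with $1$ on $F(M)$ and the symbol $M$ elsewhere. The control tuples of a quiet mode $M$ have $M$ at the carrier, $0$ or $1$ on $F(M)$, and $0$ at all other switches. In both cases the control tuples of $M$ form a product set, and no other mode uses the symbol $M$.

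**Relations.** The key, each control coordinate and each column form separate *sorts*. The alphabets are $\{0,1\}$ for the key, $1$ and the modes for the carrier, $0$, $1$ and the modes for a switch, and $\Sigma$ for a column. The domain $D$ is the disjoint union of these alphabets, one for each sort. We omit the tags.

A tuple with entries in the appropriate alphabets belongs to $Q_\lambda$ iff one of the following holds:

- **(a)** The key is $0$ and all control entries are $1$.
- **(b)** The control entries form a control tuple of a mode $M$, and the data satisfy the condition of $M$ for $\lambda$. In addition, if the key is $1$, the matrix has no blank.

In case (b) we say that the constraint is *in mode $M$*.

The following observation is used in both reductions.

**Lemma 2.** Let a structure with universe $A$ satisfy $\Phi$. Let $\bar u\in A^k$, and let $\sigma_1,\dots,\sigma_k$ be nonblank. Then there are $\beta$ fitting $\sigma$, a type $\theta$, and nonblank symbols $a(u,j)$ with the following properties. First, $a(u_j,j)=\sigma_j$ for all $j\in[k]$. Second, for every $\bar w\in A^k$ the matrix $(a(w_i,j))$ satisfies $\mathrm{Col}(\beta,\theta)$ for the label $\mathrm{tp}(\bar w)$.

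*Proof.* Take a valid colouring $\gamma$, and put $p(u)=(\gamma(u),\{j:u=u_j\})$. Choose $\beta_j$ with $\beta_j(\sigma_j)=p(u_j)$. Let $a(u,j)=\beta_j^{-1}(p(u))$ and $\theta=\mathrm{tp}(\bar u)$. Row $i$ has state $p(w_i)$, so the colours are allowed. It has mark $j$ only if $w_i=u_j$, which gives (2). ∎

### 4.2 Easy Conflicts

Consider any set of constraints, at least one of which is violated by $\mathbf v$. Ignore the variables that occur in no constraint.

If a variable occurs under two sorts, there is no solution, and we return $\emptyset$. Otherwise (a) provides a solution. A variable whose value in $\mathbf v$ lies outside its alphabet is then a minimal conflict by itself. From now on assume that neither situation occurs.

**Lemma 3.** If all but at most one of the variables in $X$ are data variables, one can decide in polynomial time whether $X$ extends.

*Proof.* By (a), $X$ extends if it has only data variables, or if its other variable $y$ is a key with value $0$ or a control variable with value $1$. If $y$ is a switch with value $0$, use the idle mode everywhere, with all keys $0$.

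Let $y$ be a key with value $1$. If $X$ contains a blank matrix variable of a constraint containing $y$, it is a conflict. Otherwise use the idle mode everywhere, set the other keys to $0$, and make the data outside $X$ nonblank.

Finally, let $y$ have a mode $M$ as its value. Let $J$ be the set of coordinates where the control tuples of $M$ have the entry $M$. If the coordinate of $y$ is not in $J$, then $X$ is a conflict. Otherwise, start with the constraints containing $y$, and close this set under sharing a variable at a coordinate in $J$. Call the result $W$. In any solution with $y=M$, all constraints in $W$ are in mode $M$.

Conversely, any data satisfying the condition of $M$ on $W$ can be completed to a solution. Set all keys to $0$, and give the value $M$ to the variables of $W$ at coordinates in $J$. If $M$ is loud, set all other control variables to $1$, so that the constraints outside $W$ satisfy (a). If $M$ is quiet, set all switches to $0$ and all other carriers to the idle mode.

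It remains to decide whether such data exist that agree with $\mathbf v$ on $X$. For Miss and Diag, give the free variables symbols other than the forbidden ones, and check the result. For Col, link two variables if they lie in a common row of a constraint in $W$. Each connected class must have a single state. If the class meets $X$, its state is prescribed or the prescriptions contradict each other. Making all other classes blank cannot falsify a satisfied condition. So again there is only one assignment to check. ∎

**Lemma 4.** A minimal conflict can be found in polynomial time unless, under $\mathbf v$, every violated constraint has key $1$, all control entries $1$, and no blank in its matrix.

*Proof.* Take a violated constraint not of this form. One of the following cases applies.

1. Its key is $1$ and its matrix has a blank. These two variables form a conflict.
2. Its control entries include a mode $M$ but do not form a control tuple of $M$. Since those tuples form a product set, some single entry is incompatible with $M$. That entry and one with value $M$ form a conflict.
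3. Its control entries include no mode and are not all $1$. Then the carrier is $1$ and some switch is $0$. These form a conflict, since only quiet modes have a switch equal to $0$.
4. Its control entries form a control tuple of $M$, and its data violate the condition of $M$. Its data variables and one variable with value $M$ form a conflict.

In each case, Lemma 3 covers all proper subsets of the conflict. Apply the deletion algorithm. ∎

### 4.3 Finding an AXp with One Query to $\Phi$

Assume that Lemma 4 does not produce a minimal conflict. Fix a violated constraint $f_0$. In this subsection, $s$ denotes its key variable, and $n_\sigma,d_{t\sigma},e_{t\sigma}$ denote its switch variables. All of them equal $1$ in $\mathbf v$. Let $U$ be the set of matrix variables of the constraints that contain $s$. By our assumption, $\mathbf v$ has no blank on $U$.

**The encoded structure.** Let $d$ be one of the variables $d_{t\sigma}$. A constraint is *attached through $d$* if its carrier variable occurs in some constraint containing $d$. Let $Z$ be the set of constraints attached through at least one such $d$. Note that $f_0\in Z$. Loud modes spread as follows:

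(†) Suppose that in some solution $f_0$ is in a loud mode $M$, and $F(M)$ contains neither $g$ nor the coordinate of $d$. Then every constraint attached through $d$ is in mode $M$.

Indeed, $d$ has the value $M$. So every constraint containing $d$ is in mode $M$, and its carrier has the value $M$.

Link two matrix variables if they lie in a common row of a constraint in $Z$. The connected classes of the matrix variables of $Z$ are called *elements*. Each element contains a variable of each column $j\in[k]$. An element is *live* if it meets $U$. The rows of $f_0$ lie in live elements.

A constraint in $Z$ *describes* the tuple of elements that contain its rows. If all of these are live, its label *asserts* a truth value for each atom over them.

**Two candidates.** Let $\bar u$ be a tuple of $k$ live elements. For $j\in[k]$, choose a variable $x_j\in u_j$ of column $j$. Let $x_0$ be the variable of $f_0$ in column 0, and let $\sigma_j$ be the value of $x_j$ in $\mathbf v$.

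For each $j\in[k]$, pick a constraint of $Z$ containing $x_j$ and a variable through which it is attached. There are $k+1$ choices of $t$, so some $d_{t\sigma}$ has not been picked. With this $t$, define
$$N=\{s,n_\sigma,x_0,\dots,x_k\},\qquad Y=\{s,d_{t\sigma},e_{t\sigma},x_1,\dots,x_k\}.$$

**Lemma 5.**

(i) Every proper subset of $N$ extends. If $N$ extends, then the live elements can be given nonblank states with the following property, for some $\theta$. Each $u_j$ has mark $j$, and every constraint of $Z$ describing a tuple of live elements has allowed colours and satisfies (2).

(ii) $Y$ is a conflict. It is minimal if some assignment to the data agrees with $\mathbf v$ on $x_1,\dots,x_k$, has no blank on $U$, and satisfies throughout $Z$ either $\mathrm{Diag}(\sigma)$ or one fixed condition $\mathrm{Col}(\beta,\theta)$.

*Proof.* Both sets extend after removing $s$, by (a). For the next removals, set $s=1$ and the other keys to $0$, and give all constraints the same control tuple.

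- For $N\setminus\{n_\sigma\}$, use the idle mode and the data of $\mathbf v$.
- For $Y\setminus\{d_{t\sigma}\}$, use the mode with $F=\{e_{t\sigma}\}$ and the data of $\mathbf v$.
- For $N\setminus\{x_j\}$ and $Y\setminus\{x_j\}$, use the corresponding mode of kind 1 or 3 with condition $\mathrm{Miss}(\sigma,j)$. Take the data of $\mathbf v$, but overwrite column $j$ with a nonblank symbol different from $\sigma_j$.

Suppose a solution agrees with $\mathbf v$ on $N$. Since $s=1$, the constraint $f_0$ is in some mode $M$, and $F(M)$ contains the coordinate $n_\sigma$. The value of $x_0$ excludes kind 5. So $M$ has kind 1, and by (†) all of $Z$ is in mode $M$.

The values of $x_0,\dots,x_k$ exclude the Miss conditions. Hence the condition is $\mathrm{Col}(\beta,\theta)$ with $\beta$ fitting $\sigma$. Each element then has a single state, and $u_j$ has mark $j$. Live elements are nonblank because $s=1$. This proves (i).

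A solution agreeing with $\mathbf v$ on $Y$ would put $f_0$ in a mode of kind 3, with condition $\mathrm{Miss}(\sigma,j)$ for some $j\in[k]$. By (†) and the choice of $t$, this condition would hold in a constraint containing $x_j$. That is impossible, so $Y$ is a conflict.

It remains to extend $Y\setminus\{e_{t\sigma}\}$, given data as in (ii). Set the two variables $s$ and $d_{t\sigma}$ to $1$, and all other keys and switches to $0$. Let $M$ be the mode with $F(M)=\{d_{t\sigma}\}$ and the given condition. Give the value $M$ to the carriers that occur together with the variable $d_{t\sigma}$, and make all other carriers idle. Every constraint in mode $M$ belongs to $Z$, so this is a solution. ∎

**The algorithm.** Perform the first applicable step. There are only polynomially many tuples to examine.

1. *Some tuple $\bar u$ of live elements is described by no constraint in $Z$.* Return $Y$ for this tuple.

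   To apply Lemma 5(ii), keep each $x_j$ at $\sigma_j$, and give the other variables of column $j$ a nonblank symbol different from $\sigma_j$. A constraint of $Z$ violating $\mathrm{Diag}(\sigma)$ would have diagonal $x_1,\dots,x_k$, and would thus describe $\bar u$.

2. *Some atom $P(u_1,\dots,u_r)$ is asserted both true and false.* Complete $u_1,\dots,u_r$ to a tuple of $k$ live elements, and return $N$.

   If $N$ extended, Lemma 5(i) and (2) would make both assertions equal to $\theta(P(z_1,\dots,z_r))$. So $N$ is a minimal conflict.

3. *Otherwise* the assertions define a structure $\mathfrak A$ on the live elements. Every tuple $\bar w$ of live elements is described, and each constraint describing it has label $\mathrm{tp}(\bar w)$. Let $\bar u$ be the tuple described by $f_0$, and let $x_1,\dots,x_k$ be the diagonal of $f_0$. Then $\sigma_1,\dots,\sigma_k$ are nonblank. Ask whether $\mathfrak A$ satisfies $\Phi$.

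   If it does not, return $N$. By Lemma 5(i), an extension of $N$ would give a valid colouring, so $N$ is a minimal conflict.

   If it does, return $Y$. To apply Lemma 5(ii), take the symbols of Lemma 2. Give $a(u,j)$ to the variables of column $j$ in each live element $u$. Make the other elements blank, and all remaining data variables nonblank. Then $U$ has no blank, and $\mathrm{Col}(\beta,\theta)$ holds throughout $Z$.

Hence $\mathrm{DSAXP}(\Gamma)$ is solvable in polynomial time with at most one query to $\Phi$.

### 4.4 Deciding $\Phi$ with One AXp

Let $\mathfrak A$ be a structure with nonempty universe $A$. The DS and the instance are built as follows.

1. Create one key variable $s$, one variable for each control coordinate, and one variable of column 0. All constraints share these variables.
2. For each $u\in A$ and $j\in[k]$, create a variable $u^j$ of column $j$.
3. For each $\bar u\in A^k$, create a constraint with label $\mathrm{tp}(\bar u)$ and matrix $(u_i^j)$.
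4. Let $\mathbf v$ be $1$ on the key and on all control variables, and a fixed nonblank symbol on all data variables.

The instance $\mathbf v$ violates every constraint. Call a set of variables *rejecting* if it has one of the forms
$$\{s,c,c'\},\qquad\{s,n_\sigma,x_0,\dots,x_k\},\qquad\{s,d_{t\sigma},x_1,\dots,x_k\}.$$
Here $\{c,c'\}$ is a pair of kind 5, and $x_j$ is a variable of column $j$ whose value in $\mathbf v$ is $\sigma_j$.

**Lemma 6.** If $\mathfrak A$ satisfies $\Phi$, no rejecting set is a conflict. If it does not, every minimal conflict is rejecting.

*Proof.* Suppose $\mathfrak A$ satisfies $\Phi$. For the second and third forms, write $x_j=u_j^j$ for $j\in[k]$. Lemma 2 supplies nonblank matrix data that agree with $\mathbf v$ on these variables and satisfy a Col condition of kind 1 or 2, respectively. Keep column 0 as in $\mathbf v$.

For the first form, apply Lemma 2 to any tuple and any nonblank symbols, and use a mode of kind 5. At most two symbols are forbidden in column 0, and $|\Sigma|\ge3$. So every rejecting set extends.

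Now suppose $\mathfrak A$ does not satisfy $\Phi$. In a solution with $s=1$, all constraints are in the same mode and no matrix has a blank. This mode cannot have a Col condition, since the states would give a valid colouring. So the first form is a conflict.

For the other two forms, each available Miss condition is violated by the corresponding $x_j$. For the third form, $\mathrm{Diag}(\sigma)$ is also violated, because some constraint has diagonal $x_1,\dots,x_k$. Hence all rejecting sets are conflicts.

It remains to show that a set $X$ with no rejecting subset extends. If $s\notin X$, use (a). Otherwise the control variables in $X$ are at most one variable, or a pair $\{d_{t\sigma},e_{t\sigma}\}$. There are three cases.

- If there is no control variable, or only $g$, or only $e_{t\sigma}$, use the idle mode or a mode of kind 4.
- If the control variable is $n_\sigma$, then for some $j\in\{0,\dots,k\}$ the set $X$ has no variable of column $j$ with value $\sigma_j$. Use the mode of kind 1 with $\mathrm{Miss}(\sigma,j)$.
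- If $d_{t\sigma}\in X$, the same holds for some $j\in[k]$. Use the mode of kind 3 with $\mathrm{Miss}(\sigma,j)$.

In each case, give the data variables outside $X$ nonblank symbols, avoiding $\sigma_j$ in column $j$ where required. This is a solution. Thus every conflict contains a rejecting conflict, and every minimal conflict is rejecting. ∎

Any one AXp therefore decides whether $\mathfrak A$ satisfies $\Phi$. Together with Section 4.3 and Fact 2, this proves Proposition 4. ∎

## 5 Conclusions

This paper determines the scope of the hardness result of Ignatiev and Marques-Silva for fixed finite rule languages. For DLs, every language is either tractable or NP-hard, and the boundary is that of an associated constraint satisfaction problem. For DSs, the complexity of finding an AXp can be that of any problem in NP. The difference comes from the leading rules of the opposite class, which let a DL force chosen features into every explanation.

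Two questions remain open. The languages of Proposition 4 have large domains and arities, so DSs over small domains may still admit a dichotomy. The reductions are also specific to abductive explanations, and do not classify the languages for which a contrastive explanation can be found efficiently.
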